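# Simultaneous dimension reduction in $L_p$ and Orlicz spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\varepsilon>0$ and a compact interval of exponents in $(1,\infty)$. Any $n$ points of $\mathbb R^m$ can be mapped to $n^{o(1)}\log(2m)$ weighted coordinates so that their $\ell_p$ distances are preserved within $1\pm\varepsilon$ for all $p$ in the interval at once. The map is nonlinear, and it approximately preserves the decreasing rearrangement of every difference. We also prove that an Orlicz space on $(0,\infty)$ admits subpolynomial metric dimension reduction if and only if it is reflexive.

## 1 Introduction

By the Johnson–Lindenstrauss lemma [8], $O(\log n)$ coordinates suffice to record the Euclidean distances among $n$ points up to a fixed relative error. A recent preprint of OpenAI [18] shows that $n^{o(1)}$ coordinates suffice for $\ell_p$ distances when $1<p<\infty$. Each of these embeddings serves one exponent. A subset of $\mathbb R^m$, however, carries all the $\ell_p$ metrics, and together they record whether a difference is concentrated on a few coordinates or spread over many. Can one low-dimensional copy of the set serve a whole interval of exponents? We show that it can, if the new coordinates are given weights.

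Scalars are real. For a function $f$ on a measure space, put
$$N_f(t)=\mu(|f|>t),\qquad f^*(s)=\inf\{t\ge0:N_f(t)\le s\}.$$
For $2<q<\infty$, let $q'=q/(q-1)$. Let $\mathcal O_q$ be the class of nonzero convex functions $\Phi:[0,\infty)\to[0,\infty)$ with
$$\lambda^{q'}\Phi(t)\le\Phi(\lambda t)\le\lambda^q\Phi(t)\qquad(\lambda\ge1,\ t\ge0).$$
It contains $t^p$ for $q'\le p\le q$, and it is closed under rescaling of the argument and of the values.

**Theorem 1.1.** *Fix $2<q<\infty$, $1-2/q<\gamma<1$ and $0<\varepsilon<1$. For all $n\ge2$ and $x_1,\dots,x_n\in\mathbb R^m$, there are an integer*
$$d\le\exp\big(C_{q,\gamma,\varepsilon}(\log n)^\gamma\big)\log(2m),\tag{1.1}$$
*weights $w_1,\dots,w_d>0$ and points $y_1,\dots,y_n\in\mathbb R^d$ such that, for all $i,j$ and all $\Phi\in\mathcal O_q$,*
$$\int_0^\infty\big|\Phi((y_i-y_j)^*)-\Phi((x_i-x_j)^*)\big|\,ds\le\varepsilon\int_0^\infty\Phi((x_i-x_j)^*)\,ds.\tag{1.2}$$
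*The rearrangements refer to counting measure on $\{1,\dots,m\}$ and to the weights on $\{1,\dots,d\}$. In particular,*
$$\Big|\sum_{t=1}^dw_t|y_i(t)-y_j(t)|^p-\|x_i-x_j\|_p^p\Big|\le\varepsilon\|x_i-x_j\|_p^p\qquad(q'\le p\le q).\tag{1.3}$$
*Conversely, if $\varepsilon\le1/40$, some configurations require $d\ge\min\{n-1,\log_{100}m\}$ for the inequality in (1.3) to hold at $p=2,3,4$.*

The same points serve many other norms. Let $X$ be a rearrangement-invariant Banach function space on $(0,\infty)$, and let $h_X(\lambda)$ be the norm of $f\mapsto f(\cdot/\lambda)$ on $X$. The Boyd indices $p_X\le q_X$ are the limits of $\log\lambda/\log h_X(\lambda)$ as $\lambda\to\infty$ and $\lambda\to0$, respectively [12, Section 2.b]. For the Lorentz spaces $L_{p,r}$, including weak $L_p$, both equal $p$.

**Corollary 1.2.** *If $q'<p_X\le q_X<q$, the points of Theorem 1.1 satisfy*
$$\big\|(y_i-y_j)^*-(x_i-x_j)^*\big\|_X\le C_{X,q}\,\varepsilon^{1/q}\,\|(x_i-x_j)^*\|_X.$$

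Let $q\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $n$. We obtain a single embedding into $n^{o(1)}\log(2m)$ weighted coordinates whose distortion tends to one in each fixed $X$ with $1<p_X\le q_X<\infty$.

For one Orlicz norm, the dependence on $m$ disappears. An *Orlicz function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. The space $L_\Phi=L_\Phi(0,\infty)$ has norm $\|f\|=\inf\{c>0:\int\Phi(|f|/c)\le1\}$. It is classical that $L_\Phi$ is reflexive exactly when $\Phi$ and its conjugate satisfy the global $\Delta_2$ condition, that is, when $\Phi\in\mathcal O_q$ for some $q$ [19].

Following Naor [15], let $k_n^D(X)$ be the least $k$ such that every $n$-point subset of $X$ embeds with distortion at most $D$ into some $k$-dimensional subspace of $X$.

**Theorem 1.3.** *Let $\Phi$ be an Orlicz function and let $D>1$. If $\Phi\in\mathcal O_q$ and $1-2/q<\gamma<1$, then*
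$$k_n^D(L_\Phi)\le\exp\big(C_{q,\gamma,D}(\log n)^\gamma\big)\qquad(n\ge2),\tag{1.4}$$
*with a subspace spanned by indicators of disjoint intervals. If $L_\Phi$ is not reflexive, then*
$$\liminf_{n\to\infty}\frac{\log k_n^D(L_\Phi)}{\log n}>0.\tag{1.5}$$
*Thus $k_n^D(L_\Phi)=n^{o(1)}$ if and only if $L_\Phi$ is reflexive.*

We do not claim that the range of $\gamma$ is optimal. The proof of (1.4) uses sets of arbitrary measure, so it does not cover Orlicz sequence spaces or Orlicz spaces on $[0,1]$.

### 1.1 Earlier results and the endpoints

The closest result is [18, Theorem 1.1]. For one exponent $p$, it gives dimension $\exp(O((\log n)^{\gamma(p)}))$, where $\gamma(p)=2-p$ for $p<2$ and $\gamma(p)=1-2/p$ for $p>2$. Its first step gives all normalized differences the same power-law distribution, which discards the information that (1.2) retains. Taking $\Phi(t)=t^p$ in Theorem 1.3 allows every $\gamma>|1-2/p|$. This improves the exponent of [18] for $p<2$ and comes arbitrarily close to it for $p>2$. Logarithmic dimension is impossible for $p>2$, by Naor and Ren [17].

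Neither endpoint can be added to Theorem 1.1. Polynomial dimension is necessary for $p=1$ by Brinkman and Charikar [3], and for $p=\infty$ by Matoušek [14], already when $m\le n^2$.

Johnson and Lindenstrauss asked which Banach spaces admit an analogue of their lemma [8, Problem 3]. Before [18], the positive examples were Hilbert space and the nearly Hilbertian space treated by Johnson and Naor [10]; see [15, 16]. Theorem 1.3 settles the subpolynomial form of the question for Orlicz spaces on $(0,\infty)$. The linear Orlicz embeddings of [1] have a different guarantee, with distortion polynomial in the dimension of the embedded subspace.

Sampling level sets to estimate symmetric norms is familiar from streaming algorithms [6, 2]. Those sketches are read by a decoding procedure, and for $\ell_p$ with $p>2$ their size is polynomial in $m$. Here the differences of the image points themselves have the required distributions.

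### 1.2 Method and organization

Section 3 treats differences that are bounded in both $L_1$ and $L_\infty$. A sparse Poisson sum of coordinates is usually dominated by one term, so a few such sums reproduce all the distributions. Poisson sums have a long history in rearrangement-invariant spaces; see [9].

A general difference must first be cut into pieces of comparable magnitude. Truncated differences no longer come from points, and Section 4 repairs them. The repair uses the weighted projection of [18], which rests on the electrical-flow localization theorem of Gurel-Gurevich, Nachmias and Sachdeva [5]. A minimax argument then gives one deterministic correction that is controlled on every pair.

Section 5 averages consecutive truncations, as in [18, Section 7]. The cancellation involved is related to the commutator estimates of real interpolation [7]. We separate the two averaged edges of a window by a long flat part. Most copies of a value then stay unchanged, and this is what preserves distributions.

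In Section 6 the thresholds are adapted to each pair, so that a window occupies the same range of measures for all pairs, independently of $\Phi$. In Section 7 we fix $\Phi$ and merge the windows on which it has nearly the same shape. Section 8 proves the lower bounds, and Appendix A derives the projection estimate.

In Sections 2–7, constants may depend on $q$, $\gamma$ and the prescribed accuracy. They never depend on $n$, $m$, $\Phi$ or the points.

## 2 Distributions and normalized increments

Fix $q$ and $\gamma$ as in Theorem 1.1, and set
$$a=\frac2{1+\gamma},\qquad b=\frac2{1-\gamma},\qquad H=1+3\log n,\qquad L=\lceil H^\gamma\rceil.$$
Then $1<a<q'<2<q<b$. Define
$$\psi(t)=\min\{|t|^a,|t|^b\},\qquad\Theta(t)=|t/L|^a+|t/L|^b.$$

Let $E$ be the set of pairs $e=ij$ with $i<j$. For positive numbers $(\delta_e)_{e\in E}$, put
$$V_\delta=\big\{\big((z_i-z_j)/\delta_{ij}\big)_{ij\in E}:z\in\mathbb R^n\big\},$$
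and write $V$ when all $\delta_e=1$. A *weighted set* is a finite set with positive point masses. A $V$-valued function on a weighted set is the family of differences of $n$ functions on that set.

For $\Phi\in\mathcal O_q$ and functions $f,g$ on possibly different measure spaces, write
$$I_\Phi(f)=\int\Phi(|f|),\qquad\Delta_\Phi(f,g)=\int_0^\infty|\Phi(f^*)-\Phi(g^*)|\,ds.$$
Since $\{s>0:f^*(s)>t\}=(0,N_f(t))$, Fubini's theorem gives
$$\Delta_\Phi(f,g)=\int_0^\infty|N_f(t)-N_g(t)|\,\Phi'(t)\,dt.\tag{2.1}$$
The quantity $\Delta_\Phi$ satisfies the triangle inequality and dominates $|I_\Phi(f)-I_\Phi(g)|$. By (2.1), it is subadditive under concatenation on disjoint unions, and it is multiplied by $c$ when both measures are. On a common space it is at most $\int|\Phi(|f|)-\Phi(|g|)|$.

Call a positive sequence $(\tau_k)_{k\in\mathbb Z}$ *admissible* if $2^{1/b}\le\tau_{k+1}/\tau_k\le2$ for every $k$.

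**Lemma 2.1 (Sums over thresholds).** *There is $C_1=C_1(q,\gamma)\ge1$ such that, for every admissible sequence, every $\Phi\in\mathcal O_q$, every $t\ge0$ and all finitely supported $s_k\ge0$,*
$$\sum_k\Phi(\tau_k)\psi(t/\tau_k)\le C_1\Phi(t),\tag{2.2}$$
$$\Phi\Big(\sum_k\tau_ks_k\Big)\le C_1\sum_k\Phi(\tau_k)(s_k^a+s_k^b).\tag{2.3}$$

*Proof.* The $k$th term in (2.2) is at most $(\tau_k/t)^{q'-a}\Phi(t)$ if $\tau_k\le t$, and at most $(t/\tau_k)^{b-q}\Phi(t)$ otherwise. Both series converge geometrically.

For (2.3), assume $t=\sum\tau_ks_k>0$. Choose $\beta>0$ with $b(1-\beta)\ge q$ and $a(1+\beta)\le q'$. The sum $\sum_k\min\{\tau_k/t,t/\tau_k\}^\beta$ is bounded by a constant $C$, so some $k$ satisfies
$$C\tau_ks_k\ge t\min\{\tau_k/t,t/\tau_k\}^\beta.$$
If $\tau_k\le t$, then $\Phi(t)\le(t/\tau_k)^q\Phi(\tau_k)\le(Cs_k)^b\Phi(\tau_k)$. Otherwise $\Phi(t)\le(t/\tau_k)^{q'}\Phi(\tau_k)\le(Cs_k)^a\Phi(\tau_k)$. ∎

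## 3 From bounded increments to few coordinates

We use the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [13]. It says that the empirical distribution function of $d$ independent samples differs from the true one by more than $\xi$ in supremum norm with probability at most $2e^{-2d\xi^2}$.

**Lemma 3.1 (Sparse Poisson sampling).** *Let $(\Omega,\mu)$ be a weighted set. Suppose that $g:\Omega\to V_\delta$ satisfies $\|g_e\|_1\le1$ and $\|g_e\|_\infty\le1$ for every $e$. For $0<\eta<1$, there is a $V_\delta$-valued function $y$ on a weighted set of at most $(H/\eta)^{C_q}$ points such that*
$$\Delta_\Psi(y_e,g_e)\le\eta\,\Psi(1)\qquad(e\in E,\ \Psi\in\mathcal O_q).$$

*Proof.* Put $K=\max\{C_0H,(5q/\eta)^{q-1}\}$, with $C_0$ large in terms of $q$, and let $S=K^q$. Let $\omega_1,\omega_2,\dots$ be the finitely many points of a Poisson process on $\Omega$ with intensity $\mu/S$. Set
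$$Y=\sum_ig(\omega_i)\in V_\delta.$$
We regard random variables as functions for the measure $S\,\mathbb P$, and write $\Delta_2$ for $\Delta_\Phi$ with $\Phi(t)=t^2$.

Fix $e$. Let $\Sigma$ and $G$ be the sum and the maximum of the numbers $|g_e(\omega_i)|$, both zero if there are no points. Then $\big||Y_e|-G\big|\le\Sigma-G$, so
$$|Y_e^2-G^2|\le2\Sigma(\Sigma-G)\le2\sum_{i\ne j}|g_e(\omega_i)g_e(\omega_j)|.$$
The last sum has expectation $\|g_e\|_1^2/S^2$. Hence $\Delta_2(Y_e,G)\le2/S$.

Next, $N_G=S(1-e^{-N_{g_e}/S})$ and $tN_{g_e}(t)\le1$. Therefore
$$\Delta_2(G,g_e)\le\int_0^\infty2t\,\frac{N_{g_e}(t)^2}{2S}\,dt\le\frac1S,$$
and $\Delta_2(Y_e,g_e)\le3/S$. We also have $S\,\mathbb E|Y_e|\le1$ and
$$\mathbb Ee^{\Sigma}=\exp\Big(S^{-1}\int(e^{|g_e|}-1)\,d\mu\Big)\le e^2.$$

Let $y$ consist of $d=\lceil K(SK)^4\rceil$ independent copies of $Y$, each of weight $S/d$. Apply Massart's inequality with $\xi=(SK)^{-2}$, and Markov's inequality to $e^\Sigma$. Outside an event of probability at most $n^2(2e^{-2K}+de^{2-K})<1$, every $e$ satisfies
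$$\|y_e\|_\infty\le K,\qquad\sup_t|N_{y_e}(t)-N_{Y_e}(t)|\le\frac1{SK^2}.$$
Fix such an outcome. Both $N_{y_e}$ and $N_{g_e}$ vanish beyond $K$. Integrating over $[0,K]$ gives $\|y_e\|_1\le2$ and $\Delta_2(y_e,g_e)\le4/S$.

For $\Psi\in\mathcal O_q$ and $0<t\le K$,
$$\Psi'(t)\le q\Psi(1)\max\{t^{q'-1},t^{q-1}\}\le q\Psi(1)\big(K^{1-q'}+K^{q-1}t\big).$$
Consequently (2.1) yields
$$\Delta_\Psi(y_e,g_e)\le q\Psi(1)\big(3K^{1-q'}+2/K\big)\le5qK^{1-q'}\Psi(1)\le\eta\Psi(1).$$
Finally, $d\le2K^{4q+5}$. ∎

## 4 Correcting a truncation

The next estimate is essentially [18, Lemma 4.2]. We need it for arbitrary positive $\delta_e$, so its proof is recalled in Appendix A.

**Lemma 4.1 (Weighted projection).** *For every strictly positive probability $\lambda$ on $E$, there are a probability $\sigma\ge\lambda/2$ and a linear projection $P$ of $\mathbb R^E$ onto $V_\delta$ such that*
$$\|I-P\|_{L_p(\sigma)\to L_p(\sigma)}\le H^{|1-2/p|}\qquad(1\le p\le\infty).$$

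For $p=a$ and $p=b$, this bound is at most $L$.

**Lemma 4.2 (A correction for every pair).** *Let $(\Omega,\mu)$ be a weighted set, and let $v:\Omega\to V_\delta$ satisfy $\int\psi(v_e)\,d\mu\le1$ for every $e$. There is $r:\Omega\to\mathbb R^E$ such that $(v_e\mathbf 1_{\{|v_e|>1\}}+r_e)_e$ takes values in $V_\delta$ and, for every $e$,*
$$\|r_e\|_\infty\le H,\qquad\int\Big(\frac{|r_e|}H+\Theta(r_e)\Big)d\mu\le6.\tag{4.1}$$

*Proof.* Put $u_e=v_e\mathbf 1_{\{|v_e|>1\}}$ and $u'=v-u$. Each of $\|u_e\|_1$, $\|u_e\|_a$, $\|u'_e\|_b$ and $\|u'_e\|_\infty$ is at most one. Let $\mathcal K$ be the compact convex set of functions $r$ such that $u+r$ takes values in $V_\delta$ and all $|r_e|\le H$. Let $J_e(r)$ denote the integral in (4.1).

Given a strictly positive probability $\lambda$, take $\sigma$ and $P$ from Lemma 4.1. Since $Pv=v$, we may define
$$r=-(I-P)u=(I-P)u'$$
at each point of $\Omega$. The first expression controls $r$ in $L_1(\sigma\otimes\mu)$ and $L_a(\sigma\otimes\mu)$. The second controls it in $L_b(\sigma\otimes\mu)$ and $L_\infty$. Thus $r\in\mathcal K$ and
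$$\sum_e\lambda_eJ_e(r)\le2\sum_e\sigma_eJ_e(r)\le6.$$
By continuity, $\min_{\mathcal K}\sum_e\lambda_eJ_e\le6$ for every probability $\lambda$. The functions $J_e$ are continuous and convex, so the minimax theorem gives $\min_{\mathcal K}\max_eJ_e\le6$. ∎

## 5 Overlapping windows

This section concerns a single function $f$ on a weighted set $(\Omega,\mu)$ and an admissible sequence $(\tau_k)$. For integers $M\ge2$ and $T\ge1$, put
$$Q_j=\{jL,\dots,jL+L-1\},\qquad\mathcal J=\{-T-M,\dots,T\},\qquad\mathcal I=\bigcup_{j\in\mathcal J}(Q_j\cup Q_{j+M}).$$
Given functions $r_k$ on $\Omega$ with $|r_k|\le H$ for $k\in\mathcal I$, define
$$F_k=f\mathbf 1_{\{|f|>\tau_k\}}+\tau_kr_k,\qquad W_j=\frac1L\sum_{k\in Q_j}F_k-\frac1L\sum_{k\in Q_{j+M}}F_k.\tag{5.1}$$
Let $W$ be the concatenation of the *windows* $W_j$, $j\in\mathcal J$, where each copy of $\Omega$ carries the measure $\mu/M$.

Separating the truncations from the corrections gives
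$$W_j=\theta_j(|f|)f+h_j,\qquad|h_j|\le\frac1L\sum_{k\in Q_j\cup Q_{j+M}}\tau_k|r_k|.\tag{5.2}$$
Here $\theta_j=\chi_j-\chi_{j+M}$ and $\chi_j(t)=L^{-1}\#\{k\in Q_j:\tau_k<t\}$. The multiplier $\theta_j$ takes values in $[0,1]$ and vanishes outside $(\tau_{jL},\tau_{(j+M+1)L}]$. In particular,
$$|W_j|\le A\tau_{jL},\qquad\text{where }A=13H\,2^{(M+1)L}.\tag{5.3}$$

For $t>0$, let $Q_{j(t)}$ be the block containing the largest $k$ with $\tau_k<t$. Then
$$\theta_j(t)=1\quad\text{for }j(t)-M<j<j(t),\qquad\theta_{j(t)-M}(t)+\theta_{j(t)}(t)=1,\tag{5.4}$$
and all other $\theta_j(t)$ vanish. Thus $\sum_{j\in\mathbb Z}\theta_j(t)=M$. If $\tau_{-T}<t\le\tau_T$, all the indices in (5.4) belong to $\mathcal J$.

**Lemma 5.1 (Windows preserve the distribution).** *For $0<\eta<1$ there is $M=M(q,\gamma,\eta)$ with the following property. If $|f|\le\tau_T$, $\Phi\in\mathcal O_q$ and*
$$\sum_{k\in\mathcal I}\Phi(\tau_k)\int\Theta(r_k)\,d\mu\le6C_1I_\Phi(f),\tag{5.5}$$
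*then*
$$\Delta_\Phi(W,f)\le\eta I_\Phi(f)+I_\Phi\big(f\mathbf 1_{\{|f|\le\tau_{-T}\}}\big).$$

*Proof.* Write $W=U+h$ according to (5.2), and put $f_0=f\mathbf 1_{\{|f|\le\tau_{-T}\}}$. By (5.4),
$$(1-1/M)(N_f-N_{f_0})\le N_U\le(1+1/M)N_f.$$
Hence $\Delta_\Phi(U,f)\le I_\Phi(f)/M+I_\Phi(f_0)$. Convexity and $\sum_j\theta_j\le M$ also give $I_\Phi(U)\le I_\Phi(f)$.

Apply (2.3) to each $h_j$, with $s_k=|r_k|/L$. Each $k$ occurs in at most two windows, so (5.5) gives
$$I_\Phi(h)\le12C_1^2I_\Phi(f)/M.$$

For real $u,z$ we have
$$\big|\Phi(|u+z|)-\Phi(|u|)\big|\le\tfrac\eta2\Phi(|u|)+C_{q,\eta}\Phi(|z|).$$
To see this, choose $\kappa$ with $(1+\kappa)^q=1+\eta/2$. The first term suffices when $|z|\le\kappa|u|$. Otherwise both values on the left are at most $(1+1/\kappa)^q\Phi(|z|)$.

Integrating this inequality bounds $\Delta_\Phi(W,U)$. It remains to choose $M$ so that $(1+12C_1^2C_{q,\eta})/M\le\eta/2$. ∎

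## 6 The simultaneous embedding

We prove the upper bound in Theorem 1.1. We may assume that the points are distinct. Let $\mu$ be counting measure on $\Omega=\{1,\dots,m\}$, and put $f_e=x_i-x_j$ for $e=ij$. None of the choices below will depend on $\Phi$.

### 6.1 Thresholds adapted to each pair

Define $\tau_{e,k}>0$ by
$$\int\psi(f_e/\tau_{e,k})\,d\mu=2^{-k}\qquad(k\in\mathbb Z).\tag{6.1}$$
The integral decreases continuously and strictly from infinity to zero as the threshold grows, so $\tau_{e,k}$ is well defined. For $\lambda\ge1$ we have $\lambda^{-b}\psi(t)\le\psi(t/\lambda)\le\lambda^{-a}\psi(t)$. Each sequence $(\tau_{e,k})_k$ is therefore admissible. Since every point has mass one, $|f_e|\le\tau_{e,0}$. Integrating (2.2) gives
$$\sum_k2^{-k}\Phi(\tau_{e,k})\le C_1I_\Phi(f_e)\qquad(\Phi\in\mathcal O_q).\tag{6.2}$$

For each $k$, apply Lemma 4.2 with $\delta_e=\tau_{e,k}$, $v_e=f_e/\tau_{e,k}$ and the measure $2^k\mu$. We obtain functions $r_{e,k}$ with
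$$|r_{e,k}|\le H,\qquad\int\big(|r_{e,k}|/H+\Theta(r_{e,k})\big)\,d\mu\le6\cdot2^{-k}.\tag{6.3}$$
The corrected truncations $(F_{e,k})_e$ defined by (5.1) take values in $V$. By linearity, so does each window $(W_{e,j})_e$.

Take $M$ from Lemma 5.1 with $\eta=\varepsilon/3$, and let $T=\lceil\log_2(3C_1m/\varepsilon)\rceil$. Inequalities (6.2) and (6.3) imply (5.5) for every $\Phi\in\mathcal O_q$. The term $k=-T$ in (6.2) shows that
$$I_\Phi\big(f_e\mathbf 1_{\{|f_e|\le\tau_{e,-T}\}}\big)\le m\Phi(\tau_{e,-T})\le\tfrac\varepsilon3I_\Phi(f_e).$$
Therefore
$$\Delta_\Phi(W_e,f_e)\le\tfrac{2\varepsilon}3I_\Phi(f_e).\tag{6.4}$$

### 6.2 Sampling the windows

Fix $j\in\mathcal J$. By (6.1), the first term of (5.2) has $L_1(\mu)$ norm at most $2^{-jL}\tau_{e,jL}$. The sequence $2^{-k}\tau_{e,k}$ is nonincreasing, so (6.3) bounds the norm of the second term by $12H\,2^{-jL}\tau_{e,jL}$.

Together with (5.3), this shows that $g_e=W_{e,j}/(A\tau_{e,jL})$ satisfies the hypotheses of Lemma 3.1, with $\delta_e=A\tau_{e,jL}$ and the measure $2^{jL}\mu/M$. Apply that lemma with accuracy
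$$\eta_1=\frac{\varepsilon}{3C_1A^q}.$$
Multiply the resulting weights by $2^{-jL}$ and the $e$th component by $\delta_e$. This produces a $V$-valued function $(y_{e,j})_e$. Taking $\Psi(t)=\Phi(\delta_et)$, we find
$$\Delta_\Phi(y_{e,j},W_{e,j})\le\eta_12^{-jL}\Phi(A\tau_{e,jL})\le\frac{\varepsilon}{3C_1}2^{-jL}\Phi(\tau_{e,jL}).$$

Let $y_e$ be the concatenation over $j\in\mathcal J$. Subadditivity and (6.2) give $\Delta_\Phi(y_e,W_e)\le\frac\varepsilon3I_\Phi(f_e)$. Since $(y_e)_e$ takes values in $V$, it is the family of differences of $n$ points. By (6.4), these points satisfy (1.2).

There are $2T+M+1=O(\log(2m))$ windows. Each uses at most $(H/\eta_1)^{C_q}=\exp(O(L))$ coordinates. This proves (1.1). ∎

### 6.3 Rearrangement-invariant norms

*Proof of Corollary 1.2.* Put $f=(x_i-x_j)^*$, which we may assume nonzero, and $h=|(y_i-y_j)^*-f|$. Let $\varphi(t)=\min\{t^{q'},t^q\}$. The function $\Phi(t)=\int_0^t\varphi(u)\,du/u$ belongs to $\mathcal O_q$ and satisfies $\varphi/q\le\Phi\le\varphi$.

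Convexity gives $\Phi(|u-v|)\le|\Phi(u)-\Phi(v)|$ for $u,v\ge0$. Thus (1.2), applied to $\Phi(\cdot/\tau)$, gives $\int\varphi(h/\tau)\le q\varepsilon\int\varphi(f/\tau)$. With $\kappa=q\varepsilon^{1/q}$, it follows that
$$\int\varphi\big(h/(\kappa\tau)\big)\le\int\varphi(f/\tau)\qquad(\tau>0).\tag{6.5}$$

Let $c_k=\min\{2^{k/q},2^{k/q'}\}$, so that $\varphi(1/c_k)=2^{-k}$. For $s>0$, choose $\tau=\sum_{k\in\mathbb Z}c_kf(2^ks)$, which is positive and finite. The numbers $\alpha_k=c_kf(2^ks)/\tau$ sum to one. Since $f$ is nonincreasing,
$$\int\varphi(f/\tau)\le\sum_k2^ks\,\varphi(\alpha_k/c_k)\le s\sum_k\alpha_k=s.$$
By (6.5), the set $\{h>\kappa\tau\}$ has measure at most $s$. Hence
$$h^*(s)\le\kappa\sum_kc_kf(2^ks),\qquad\|h\|_X\le\kappa\Big(\sum_kc_kh_X(2^{-k})\Big)\|f\|_X.$$
The last series converges because $q'<p_X\le q_X<q$. ∎

## 7 A single Orlicz space

We prove (1.4). Fix $\Phi\in\mathcal O_q$ and $0<\eta<1/5$ with $(1+5\eta)/(1-5\eta)<D$. Simple functions supported on sets of finite measure are dense in $L_\Phi$. We may therefore assume that the points are distinct functions on a weighted set $(\Omega,\mu)$. Put
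$$\delta_e=\|x_i-x_j\|,\qquad v_e=(x_i-x_j)/\delta_e,$$
so that $I_\Phi(v_e)=1$.

### 7.1 Correcting all scales together

Use the thresholds $\tau_k=2^k$ and the integer $M$ of Lemma 5.1. Choose $T$ so that all nonzero values of all $|v_e|$ lie in $(2^{-T},2^T]$. No bound on $T$ will be needed.

Give $(\omega,k)\in\Omega\times\mathcal I$ the mass $\Phi(2^k)\mu(\omega)/C_1$. By (2.2), Lemma 4.2 applies on this weighted set to the function $2^{-k}v(\omega)$. It gives corrections with $|r_{e,k}|\le H$ and
$$\sum_{k\in\mathcal I}\Phi(2^k)\int\big(|r_{e,k}|/H+\Theta(r_{e,k})\big)\,d\mu\le6C_1.\tag{7.1}$$
The windows $(W_{e,j})_e$ of $v$ take values in $V_\delta$, and Lemma 5.1 gives $|I_\Phi(W_e)-1|\le\eta$.

We now bring the windows to a common magnitude. Put $t_j=A2^{jL}$, and on $\Omega\times\mathcal J$ define
$$g_e(\omega,j)=\frac{W_{e,j}(\omega)}{t_j},\qquad\nu(\omega,j)=\frac{\Phi(t_j)\mu(\omega)}M,\qquad\Phi_j(t)=\frac{\Phi(t_jt)}{\Phi(t_j)}.$$
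Then $|g_e|\le1$ by (5.3), and
$$\Big|\int\Phi_j(|g_e(\omega,j)|)\,d\nu(\omega,j)-1\Big|\le\eta.\tag{7.2}$$

For $u\ge2^{jL}$ we have $\Phi(t_j)/t_j\le A^q\Phi(u)/u$. Use this with $u=|v_e|$ for the first term of (5.2), and with $u=2^k$ for the corrections. From $\sum_j\theta_j\le M$ and (7.1), we obtain
$$\|g_e\|_{L_1(\nu)}\le A^q(1+12C_1H)=:\Lambda.\tag{7.3}$$
Note that $\log\Lambda=O(L)$.

### 7.2 Merging windows of the same shape

We claim that $\mathcal J$ splits into $R\le\exp(O(L))$ classes such that, for $j,j'$ in the same class,
$$|\Phi_{j'}(t)-\Phi_j(t)|\le\eta\Phi_j(t)+\eta t/\Lambda\qquad(0\le t\le1).\tag{7.4}$$

Define $t_*$ by $t_*^{q'-1}=\eta/\Lambda$. For $t\le t_*$, both values lie in $[0,\eta t/\Lambda]$, so (7.4) holds automatically.

On $[\log t_*,0]$, the functions $u\mapsto\log\Phi_j(e^u)$ are $q$-Lipschitz and vanish at zero. Put $\xi=\frac13\log(1+\eta)$. Classify these functions by their values at the multiples of $\xi/q$, rounded down to multiples of $\xi$. Each rounded value leaves at most three choices for the next. Thus there are at most $3^{q\log(1/t_*)/\xi}=\exp(O(L))$ classes. Functions in one class differ by at most $3\xi$, which proves (7.4).

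For each class $\mathcal C$, choose $j'\in\mathcal C$. Apply Lemma 3.1 to $g$ on $\Omega\times\mathcal C$, with the measure $\nu/\Lambda$ and accuracy $\eta/(\Lambda R)$. Multiply the resulting values by $t_{j'}$ and the weights by $\Lambda/\Phi(t_{j'})$. Since $\Phi_{j'}(1)=1$, this gives a $V_\delta$-valued function $y^{\mathcal C}$ with
$$\Big|I_\Phi(y_e^{\mathcal C})-\int_{\Omega\times\mathcal C}\Phi_{j'}(|g_e|)\,d\nu\Big|\le\eta/R.$$

Let $y$ be the concatenation over all classes. It uses $\exp(O(L))$ coordinates, and (7.2)–(7.4) give
$$|I_\Phi(y_e)-1|\le\eta+\eta(1+\eta)+\eta+\eta\le5\eta.$$
Realize the coordinates as disjoint intervals whose lengths are the weights. By convexity, $1-5\eta\le\|y_e\|\le1+5\eta$. Since $y$ takes values in $V_\delta$, the functions $\delta_ey_e$ are the differences of $n$ step functions on these intervals. This is the required embedding. ∎

## 8 Lower bounds

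### 8.1 The dependence on the original dimension

Let $\varepsilon\le1/40$, and suppose that $x_i-x_j$ is the indicator of $s$ coordinates. Put $u=|y_i-y_j|$. The inequalities for $p=2,3,4$ imply $\int u^2(u-1)^2\le4\varepsilon s$. The set $B=\{|u-1|\le1/2\}$ therefore satisfies
$$(1-17\varepsilon)s\le\int_Bu^2\le(1+\varepsilon)s,$$
so its weight lies in $[s/4,5s]$.

Take a configuration containing the origin and indicators of sizes $1,100,\dots,100^{r-1}$, where $r=\min\{n-1,1+\lfloor\log_{100}m\rfloor\}$. Each of the corresponding sets $B$ is heavier than all its predecessors together, so it contains a new coordinate. Hence $d\ge r$. This completes the proof of Theorem 1.1.

The same estimate explains why unequal weights are needed. With equal weights, the sizes $s=1$ and $s=m$ already force $d\ge m/20$.

### 8.2 Nonreflexive Orlicz spaces

Suppose that $\Phi$ belongs to no class $\mathcal O_q$.

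First assume that $\sup_t\Phi(2t)/\Phi(t)=\infty$. Choose $t$ with $\Phi(2t)\ge n\Phi(t)$, and disjoint sets $B_1,\dots,B_n$ of measure $1/\Phi(2t)$. The functions $2t\mathbf 1_{B_i}$ have norm one, and their sum has norm at most two. Thus $\ell_\infty^n$, and with it every $n$-point metric space, embeds into $L_\Phi$ with distortion at most two. Matoušek [14] proved that for each fixed distortion there is $c>0$ such that, for all large $n$, some $n$-point metric space needs dimension at least $n^c$ in every normed space. This gives (1.5).

In the remaining case, there is $q<\infty$ such that $t\Phi'(t)\le\Phi(2t)\le q\Phi(t)$, where $\Phi'$ is the right derivative. Hence
$$\Phi(\lambda t)\le\lambda^q\Phi(t)\qquad(\lambda\ge1).\tag{8.1}$$
Since $\Phi$ belongs to none of our classes, $\inf_tt\Phi'(t)/\Phi(t)=1$.

Given $r$, choose $t$ for which this ratio is at most $1+1/r$. The supporting line at $t$ gives $\Phi(\alpha t)\ge(\alpha-1/r)\Phi(t)$ for $0\le\alpha\le1$. Take disjoint sets $B_1,\dots,B_r$ of measure $1/\Phi(t)$. The functions $t\mathbf 1_{B_i}$ have norm one, and $\|\sum\alpha_it\mathbf 1_{B_i}\|\le1$ implies $\sum|\alpha_i|\le2$. Thus $L_\Phi$ contains every $\ell_1^r$ with distortion at most two.

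The theorem of Brinkman and Charikar does not apply directly, because the target may be any subspace of $L_\Phi$. We use the following potential. For $\Phi(t)=t$ it is a form of entropy, as in Regev's proof [20] of their theorem.

**Lemma 8.1 (A convex potential).** *Assume (8.1). Let $Z\subset L_\Phi$ be a subspace of dimension $k$, and let $K\ge1$. There is a function $\Gamma$ on the unit ball of $Z$, with values in $[0,\log(8Kk)]$, such that*
$$\Gamma(z+h)+\Gamma(z-h)-2\Gamma(z)\ge2^{-9}K^{-2}(4K)^{-q}$$
*whenever $z\pm h$ lie in that ball and $\|h\|\ge1/K$.*

*Proof.* Take an Auerbach basis $z_1,\dots,z_k$ of $Z$, and put $\rho=(4Kk)^{-1}\sum|z_i|$. Then $\|\rho\|\le1/(4K)$, and every $z$ in the unit ball satisfies $|z|\le4Kk\rho$ almost everywhere. Define
$$\beta_r(t)=\int_{r/2}^\infty(|t|-u)_+\frac{\Phi(u)}{u^2}\,du,\qquad\Gamma(z)=\int_{\{\rho>0\}}\beta_{\rho(s)}(z(s))\,ds.$$
Since $\Phi(u)/u$ is nondecreasing, $\beta_r(t)\le\Phi(|t|)\log_+(2|t|/r)$. This gives the asserted range of $\Gamma$.

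Put $\zeta=|z|+|h|$, so that $\|\zeta\|\le2$. Let $B=\{|h|>\max(\rho,\zeta/(8K))\}$. The part of $h$ outside $B$ has norm at most $1/(2K)$, so $\|h\mathbf 1_B\|\ge1/(2K)$. By (8.1),
$$\int_B\Phi(|h|/2)\ge(4K)^{-q}.$$

The function $\beta_r$ is even and convex, with $\beta_r''(u)=\Phi(u)/u^2$ for $u>r/2$. Its second difference is nonnegative everywhere. At a point of $B$,
$$\begin{aligned}\beta_\rho(z+h)+\beta_\rho(z-h)-2\beta_\rho(z)&\ge\int_{|h|/2}^{|h|}(|h|-u)\,\beta_\rho''(|z|+u)\,du\\&\ge\frac{h^2}8\,\frac{\Phi(\zeta/2)}{\zeta^2}\ge\frac{\Phi(|h|/2)}{2^9K^2}.\end{aligned}$$
Integration proves the lemma. ∎

We apply the lemma to the diamond graphs, as in [3, 11]. Let $G_0$ be an edge of length one. To form $G_{j+1}$, replace each edge of $G_j$ by two parallel paths, each made of two edges of half its length. The graph $G_\ell$ has at most $2\cdot4^\ell$ vertices, and its metric embeds into $\ell_1$ with distortion bounded by an absolute constant [4]. It therefore embeds into $L_\Phi$ with bounded distortion.

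Choose the largest $\ell$ with $2\cdot4^\ell\le n$. There are then a subspace $Z$ of dimension $k=k_n^D(L_\Phi)$ and a map $F:G_\ell\to Z$ with
$$\operatorname{dist}(u,v)/K\le\|F(u)-F(v)\|\le\operatorname{dist}(u,v),$$
where $K$ is an absolute multiple of $D$.

Associate with an oriented edge $uv$ of $G_j$ the vector $z=2^j(F(v)-F(u))$, which lies in the unit ball of $Z$. For $j<\ell$, the two paths replacing this edge have vectors $z\pm h$ and $z\pm h'$. If $w,w'$ are their midpoints, then
$$h-h'=2^{j+1}(F(w)-F(w')),\qquad\operatorname{dist}(w,w')=2^{-j}.$$
Hence one of $h,h'$ has norm at least $1/K$. By Lemma 8.1, passing to one of the four new edges increases $\Gamma$ by at least $c=2^{-10}K^{-2}(4K)^{-q}$.

Repeating this $\ell$ times gives $c\ell\le\log(8Kk)$. This proves (1.5) and completes the proof of Theorem 1.3. ∎

## A The weighted projection

We use the following theorem of Gurel-Gurevich, Nachmias and Sachdeva [5], also proved in [18, Lemma 4.1 and Appendix A]. Let $B$ be the edge–vertex incidence matrix of a connected graph on $n\ge2$ vertices, and let $C$ be a positive diagonal matrix. If $Q$ is the Euclidean orthogonal projection onto the range of $CB$, then the matrix $(|Q_{ef}|)$ has Euclidean operator norm at most $2\log n$.

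*Proof of Lemma 4.1.* The fixed-point argument is that of [18]. For a strictly positive probability $\sigma$, let $P$ be the orthogonal projection of $L_2(\sigma)$ onto $V_\delta$. Put $\rho_e=\sum_f|P_{ef}|$.

The matrix $Q_{ef}=\sqrt{\sigma_e/\sigma_f}\,P_{ef}$ is the projection in the quoted theorem for the complete graph and $C=\operatorname{diag}(\sqrt{\sigma_e}/\delta_e)$. Applying $(|Q_{ef}|)$ to the unit vector $(\sqrt{\sigma_f})_f$ gives
$$\sum_e\sigma_e\rho_e^2\le4\log^2n.$$
The numbers $u_e=\sigma_e\rho_e^2/(8\log^2n)$ therefore sum to at most $1/2$. So
$$\sigma\mapsto u+\Big(1-\sum_eu_e\Big)\lambda$$
is a continuous self-map of the compact convex set of probabilities $\sigma\ge\lambda/2$. Brouwer's theorem gives a fixed point. There $u_e\le\sigma_e$, and hence $\rho_e\le\sqrt8\log n$.

It follows that $I-P$ has norm at most $H$ on $L_\infty(\sigma)$. By self-adjointness, the same bound holds on $L_1(\sigma)$. On $L_2(\sigma)$ the norm is at most one. The Riesz–Thorin theorem gives the remaining exponents. ∎
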